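# On early stopping of the three-term RMIL+ method: a ridge oracle inequality with applications to regression under random errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conjugate gradient (CG) methods with line search are often used to fit regression models, but their convergence theory says nothing about the statistical quality of the fit. We show that a class of these methods, stopped early, act as regularized estimators. The function values and gradient norms of a run define a clock. In the energy norm of the ridge problem, the error at time $s$ is at most a constant times the sum of the bias and noise terms of ridge regression with parameter $1/s$. The constant is large, but independent of the dimensions, the design and the errors. The result holds for descent methods with a short-memory property, which we verify for the three-term method TTRMIL+ under the standard Wolfe line search with $\sigma\le1/4$. It is global for linear models and local for nonlinear models whose Jacobian satisfies a relative Lipschitz condition. For Gaussian errors of known level and polynomially decaying eigenvalues, a data-driven stopping rule attains the minimax rates for source exponents $0<\nu\le1/2$, and for any bounded range of positive exponents in linear models. A two-variable example shows that the inequality fails if Dai's safeguard is removed from TTRMIL+.

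**MSC:** 90C30; 65J20; 62J02; 62G20

**Keywords:** Three-term CG method; Wolfe line search; Early stopping; Ridge regression; Nonlinear regression; Minimax rate

## 1 Introduction

Consider the regression model $b=\Gamma(x^\dagger)+\xi$ and its least squares problem

$$\min f(x)=\tfrac12\|\Gamma(x)-b\|^2,\qquad x\in\mathbb R^n. \tag{1.1}$$

Here $b\in\mathbb R^m$ is observed, $x^\dagger$ is the unknown parameter and $\xi$ is the error. We write $J$ for the Jacobian of $\Gamma$, $g=\nabla f$, $f_k=f(x_k)$, $g_k=g(x_k)$ and $y_{k-1}=g_k-g_{k-1}$. A line search method sets $x_{k+1}=x_k+t_kd_k$. The standard Wolfe conditions, with $0<\delta<\sigma<1$, are

$$f(x_k+t_kd_k)\le f_k+\delta t_kg_k^Td_k, \tag{1.2}$$

$$g(x_k+t_kd_k)^Td_k\ge\sigma g_k^Td_k. \tag{1.3}$$

Rivaie et al. [2] introduced the coefficient $\beta_k^{\rm RMIL}=g_k^Ty_{k-1}/\|d_{k-1}\|^2$, to which Dai [3] added a safeguard:

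$$\beta_k^{\rm RMIL+}=\begin{cases}\beta_k^{\rm RMIL},&0\le g_k^Tg_{k-1}\le\|g_k\|^2,\\0,&\text{otherwise.}\end{cases} \tag{1.4}$$

The three-term direction

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}+\theta_ky_{k-1},\qquad\theta_k=-\frac{g_k^Td_{k-1}}{\|d_{k-1}\|^2} \tag{1.5}$$

gives the TTRMIL method of Liu et al. [4] when $\beta_k=\beta_k^{\rm RMIL}$. It gives the TTRMIL+ method of Sulaiman et al. [1] when $\beta_k=\beta_k^{\rm RMIL+}$. The sign of $\theta_k$ is the one used in the proofs of [1].

In [1], TTRMIL+ is applied to a regression model for COVID-19 counts, and a smaller prediction error than that of least squares is reported. On a linear model of full rank, however, a solver that has converged returns the least squares fit itself. A systematic gain must therefore come from the iterates before convergence. We ask how good these iterates are as estimators, and whether the safeguard (1.4) matters for this.

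Early stopping is well understood for iterations that are linear in the data [5]. In particular, Ali et al. [6] bounded the risk of gradient flow by that of ridge regression. Linear CG with exact steps was analyzed by Nemirovskii [7] for deterministic errors, and by Blanchard and Krämer [8] and Hucker and Reiß [9] for random errors. Hucker et al. [10] compared its path with those of gradient flow and ridge regression. These analyses of CG rest on orthogonal polynomials, a structure that is lost with (1.4) or with an inexact line search.

For nonlinear problems with errors of small norm, rates are known for the Landweber iteration [11] and for Newton methods with an inner linear CG iteration [12]. George and Sabari [13] obtained rates for a modified steepest descent method, noting that they were unknown for the original one. Jin and Huang [14] proved regularization for an adaptive heavy ball method. Such results do not give consistency in regression, where the mean square of the errors does not tend to zero. For random errors, the closest results known to us concern a regularized Gauss–Newton method [15] and gradient descent with constant steps [16].

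We prove three results.

1. Descent methods with short memory satisfy a ridge oracle inequality, globally for linear models and locally for nonlinear ones under Assumption 2.1 (Theorem 3.5). This covers TTRMIL+ for every choice of Wolfe steps with $\sigma\le1/4$, including the parameters $\delta=0.01$, $\sigma=0.1$ of [1] (Theorem 3.2).
2. The inequality is false for TTRMIL with those same parameters, whatever stopping rule is used (Theorem 4.1).
3. Under Gaussian errors and polynomial eigenvalue decay, the stopped methods adaptively attain the minimax rates in the ranges stated in Theorem 5.2.

To our knowledge, such bounds under random errors are new for Wolfe line searches even for steepest descent on a linear model.

Section 2 gives the algorithm and the assumptions, and Sect. 3 proves the oracle inequality. Section 4 compares TTRMIL+ with TTRMIL. Section 5 treats random errors, and Sect. 6 concludes.

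## 2 Stopped TTRMIL+ method and its algorithm

The search is confined to the ball $\mathcal D=\{x:\|x-x_0\|\le R\}$, where $0<R\le\infty$. With a sequence of iterates we associate the *clock* $\tau_k$:

$$\gamma_k=\min_{j\le k}\|g_j\|,\qquad\tau_0=0,\qquad\tau_{k+1}=\tau_k+\frac{f_k-f_{k+1}}{\gamma_k^2}. \tag{2.1}$$

For $s>0$, let $k(s)$ be the last index with $\tau_k\le s$. The estimator at time $s$ is $x(s)=x_{k(s)}$.

**Algorithm 1**

- *Stage 0.* Choose $x_0$ and $0<\delta<\sigma\le1/4$. Set $k=0$.
- *Stage 1.* Stop if $g_k=0$ or $x_k\in\partial\mathcal D$.
- *Stage 2.* Form $d_k$ from (1.4) and (1.5).
- *Stage 3.* Take any $t_k>0$ satisfying (1.2), (1.3) and $x_k+t_kd_k\in\mathcal D$. If there is none, step to $\partial\mathcal D$.
- *Stage 4.* Compute $x_{k+1}$ and $\tau_{k+1}$, increase $k$ and return to Stage 1.

The fallback step in Stage 3 satisfies (1.2). Otherwise $f(x_k+td_k)-\delta tg_k^Td_k$ would have an interior minimizer on the segment, and this would be a Wolfe step. If $R=\infty$, such a minimizer always exists because $f\ge0$.

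**Assumption 2.1**

(A1) $x^\dagger\in\mathcal D$, and $\Gamma$ is continuously differentiable near $\mathcal D$.

(A2) For all $x,z\in\mathcal D$ and $v\in\mathbb R^n$,

$$\|(J(x)-J(z))v\|\le\frac{\|x-z\|}{10R}\,\|J(z)v\|. \tag{2.2}$$

The case $R=\infty$ is linear regression with an arbitrary design, and all terms containing $1/R$ are then zero. Condition (2.2) is the two-point form of the range invariance condition used for rates in [11].

For example, let $\Gamma_i(x)=m^{-1/2}\phi(w_i^Tx)$ with $\|w_i\|\le1$, $\phi'>0$ and $|\phi''|\le\phi'$. Then $|\phi'(w_i^Tx)/\phi'(w_i^Tz)-1|\le e^{\|x-z\|}-1$, so (2.2) holds with $R=1/20$ in all dimensions. This covers exponential and logistic growth curves.

Put $K=J(x^\dagger)$, $A=K^TK$, $e=x-x^\dagger$, $e_k=x_k-x^\dagger$ and $\Delta(x)=\Gamma(x)-\Gamma(x^\dagger)$. Since $\|e\|\le2R$ on $\mathcal D$,

$$\|(J(x)-K)v\|\le\frac{\|e\|}{10R}\|Kv\|\le\frac{\|Kv\|}5,\qquad\|\Delta(x)-Ke\|\le\frac{\|e\|}{20R}\|Ke\|\le\frac{\|Ke\|}{10}. \tag{2.3}$$

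Our analysis uses only the following property of the iterates.

**Definition 2.2** Let $\Lambda\ge1$. A finite or infinite sequence $x_0,x_1,\dots$ in $\mathcal D$ is a *$\Lambda$-run* if at every step $g_k\ne0$, $f_{k+1}<f_k$, and there are real numbers $c_{kj}$ with

$$x_{k+1}-x_k=-\sum_{j\le k}c_{kj}g_j,\qquad\sum_{j\le k}|c_{kj}|\,\|g_j\|\le\Lambda\frac{f_k-f_{k+1}}{\gamma_k}=\Lambda\gamma_k(\tau_{k+1}-\tau_k). \tag{2.4}$$

It is *complete* if $\tau_k\to\infty$, or if it ends at a stationary point or on $\partial\mathcal D$.

The short-memory condition (2.4) resembles the strong descent condition of Absil et al. [17]. It differs mainly in measuring the step before any cancellation between gradients. The coefficients may have either sign.

Errors will be measured in the norm

$$|v|_s=\big(\|v\|^2+s\|Kv\|^2\big)^{1/2},$$

which controls both the parameter error and the prediction error. Fix $p=1/2$ if $R<\infty$, and any $p\ge1/2$ if $R=\infty$. Define

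$$\omega(s)=\|(I+sA)^{-p}e_0\|,\qquad a(s)=\sup_{x\in\mathcal D,\ v\ne0}\frac{s\,|\xi^TJ(x)v|}{(1+|x-x^\dagger|_s/R)\,|v|_s}. \tag{2.5}$$

The function $a$ is nondecreasing, because $|v|_s/\sqrt s$ is nonincreasing in $s$. Also $a(s)\le\frac65\sqrt s\,\|\xi\|$.

In a linear model, the ridge estimator minimizes $f(x)+\|x-x_0\|^2/(2s)$, and its error is

$$(I+sA)^{-1}e_0+s(I+sA)^{-1}K^T\xi.$$

For $p=1/2$, the $|\cdot|_s$-norms of these two terms are exactly $\omega(s)$ and $a(s)$.

## 3 Convergence analysis

Write $h_k=-g_k^Td_k$. The descent argument in [1] does not treat the case $g_k^Tg_{k-1}<0$, so we first prove the inequality that we need.

**Lemma 3.1** *Algorithm 1 satisfies $h_k\ge\frac12\|g_k\|^2$, and hence $\|g_k\|\le2\|d_k\|$. If $\beta_k>0$, then $h_k=\|g_k\|^2$.*

*Proof* For $k=0$, and in the first case of (1.4), substitution gives $h_k=\|g_k\|^2$.

In the second case, put $u=d_{k-1}/\|d_{k-1}\|$, $v=-g_{k-1}/\|d_{k-1}\|$ and $\kappa=u^Tv$. By induction $\|v\|^2\le2\kappa$, and (1.3) gives $\theta_k\le\kappa/4$. For every vector $w$ we have $(w^Tu)(w^Tv)\ge\frac12(\kappa-\|v\|)\|w\|^2$. Therefore

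$$\frac{h_k}{\|g_k\|^2}=1-\theta_k+\frac{(g_k^Tu)(g_k^Tv)}{\|g_k\|^2}\ge1+\frac\kappa4-\sqrt{\frac\kappa2}=\frac12+\Big(\frac{\sqrt\kappa}2-\frac1{\sqrt2}\Big)^2.\qquad\square$$

**Theorem 3.2** *Under Assumption 2.1, Algorithm 1 generates a complete $\Lambda$-run with $\Lambda=4000/\delta$.*

*Proof* Expand (1.5) as $d_k=-\sum_{j\le k}w_{kj}g_j$, and let $\Sigma_k=\sum_j|w_{kj}|\,\|g_j\|$. We shall prove

$$\Sigma_k\le4000\,h_k/\gamma_k. \tag{3.1}$$

Together with (1.2), this gives (2.4). It also gives completeness. Indeed, $g$ has a Lipschitz constant $L_f$ on $\mathcal D$, so (1.3) implies $t_k\ge(1-\sigma)h_k/(L_f\|d_k\|^2)$. Since $\|d_k\|\le\Sigma_k$, every Wolfe step advances the clock by at least $\delta(1-\sigma)/(4000^2L_f)$.

To prove (3.1), put

$$q_k=\frac1{\|d_k\|},\qquad z_k=\frac{\Sigma_k}{\|d_k\|^2},\qquad\chi_k=\frac{\beta_k\|d_{k-1}\|^2}{\|g_k\|^2},\qquad\mu_k=\chi_k\frac{\|g_k\|^2}{\|d_k\|^2},\qquad\mu_0=0.$$

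By (1.4) and Lemma 3.1, $\chi_k,\mu_k\in[0,1]$ and $q_k\le2/\gamma_k$. As $|\theta_k|\le\|g_k\|q_{k-1}$, the recursion (1.5) gives

$$\frac{\Sigma_k}{\|g_k\|^2}\le\chi_kz_{k-1}+\frac3{\|g_k\|}+q_{k-1},\qquad z_k\le\mu_kz_{k-1}+6q_k+4q_{k-1}. \tag{3.2}$$

Call an index $j\ge1$ *quiet* if $\mu_{j-1},\mu_j\ge15/16$. We claim that then $q_{j-1}\le\frac23q_j$.

For $i=j-1,j$, the vector $v_i=d_i+g_i$ is orthogonal to $g_i$, and $\|g_i\|^2\ge\frac{15}{16}\|d_i\|^2$. Hence $\|v_{j-1}\|\le\|d_{j-1}\|/4$ and $\|v_j\|\le\|g_j\|/\sqrt{15}$. Let $u=d_{j-1}/\|d_{j-1}\|$. The safeguard $g_j^Tg_{j-1}\ge0$ gives $g_j^Tu\le\|g_j\|/4$. With (1.3), it follows that

$$0<y_{j-1}^Tu\le\|g_j\|/4+\|d_{j-1}\|.$$

Since $\chi_j\ge15/16$,

$$\frac{\|g_j\|\|d_{j-1}\|}{\sqrt{15}}\ge v_j^Td_{j-1}=\chi_j\|g_j\|^2-(g_j^Tu)(y_{j-1}^Tu)\ge\frac78\|g_j\|^2-\frac14\|g_j\|\|d_{j-1}\|.$$

Thus $\|g_j\|\le0.59\|d_{j-1}\|$ and $\|d_j\|\le\frac23\|d_{j-1}\|$, as claimed.

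Now fix $k$ and put

$$\Pi_j=\mu_{j+1}\cdots\mu_k,\qquad U=\sum_{j=0}^kq_j\Pi_j,\qquad V=\sum_{j=1}^kq_{j-1}\Pi_j.$$

List the indices in $[1,k]$ that are not quiet as $j_1>j_2>\cdots$. Then $\Pi_{j_{l+2}}\le\mu_{j_l-1}\mu_{j_l}\Pi_{j_l}\le\frac{15}{16}\Pi_{j_l}$, so $\sum_l\Pi_{j_l}\le32$. Consequently

$$V\le\tfrac23U+64/\gamma_k,\qquad U\le V+q_k\le V+2/\gamma_k.$$

Hence $U,V\le198/\gamma_k$, and (3.2) gives $z_k\le6U+4V\le1980/\gamma_k$. The first inequality in (3.2) now yields $\Sigma_k\le2000\|g_k\|^2/\gamma_k$, which is also true for $k=0$. Lemma 3.1 completes the proof of (3.1). $\square$

**Remark 3.3** Other methods generate complete $\Lambda$-runs with the same line search. Let $d_k=-g_k+\beta_kd_{k-1}$, with arbitrary real $\beta_k$, satisfy $h_k\ge c_1\|g_k\|^2$ and $\|d_k\|\le c_2\|g_k\|$, where $c_1>1/2$. The identity

$$\|d_k\|^2=\beta_k^2\|d_{k-1}\|^2+2h_k-\|g_k\|^2$$

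gives $|\beta_k|\|d_{k-1}\|\le c_3\|d_k\|$ with a fixed $c_3<1$. By induction $\Sigma_k\le\|d_k\|/(c_1(1-c_3))$, so (3.1) holds with another constant. Steepest descent is a special case.

The next lemma bounds the error through the gradient and the part of the error belonging to small eigenvalues. Splitting the spectrum in this way is classical for CG [7]. Let $P_r$ be the spectral projector of $A$ for $[0,1/r]$, and put

$$\Phi(x)=f(x)-f(x^\dagger),\qquad\Phi_k=\Phi(x_k),\qquad\ell_k(r)=\max_{j\le k}\|P_re_j\|.$$

**Lemma 3.4** *Let Assumption 2.1 hold, and let $a(r)\le a\le R/12$. For $x\in\mathcal D$,*

$$\|P_rg(x)\|\le\frac{\|P_re\|+5a}r+\frac{2(\|e\|+a)\|Ke\|}{R\sqrt r}, \tag{3.3}$$

$$|e|_r\le4\big(\|P_re\|+r\|g(x)\|+a\big), \tag{3.4}$$

$$\tfrac14r\|Ke\|^2-3a(a+\|e\|)\le r\Phi(x)\le r\|Ke\|^2+3a(a+\|e\|). \tag{3.5}$$

*Along a $\Lambda$-run, with $Z_k=\ell_k(r)+r\gamma_k+a$,*

$$r\Phi_k\le75Z_k^2,\qquad|e_k|_r\le40Z_k. \tag{3.6}$$

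*Proof* Since $g(x)=J(x)^T(\Delta(x)-\xi)$, (2.3) and (2.5) give

$$|g(x)^Tv-e^TAv|\le\frac{\|e\|}{6R}\|Ke\|\|Kv\|+\frac ar\Big(1+\frac{|e|_r}R\Big)|v|_r. \tag{3.7}$$

A unit vector $v$ in the range of $P_r$ has $\|Kv\|\le r^{-1/2}$ and $|v|_r\le\sqrt2$. Also $|e|_r/R\le2+\sqrt r\|Ke\|/R$. This proves (3.3).

Next take $v=(I-P_r)e$ and $H=\sqrt r\|Kv\|$. Then

$$\|v\|\le H,\qquad|v|_r\le\sqrt2H,\qquad\sqrt r\|Ke\|\le H+\|P_re\|,\qquad|e|_r\le\sqrt2(H+\|P_re\|).$$

As $re^TAv=H^2$, inequality (3.7) gives

$$H\le r\|g(x)\|+\big(\tfrac13+\tfrac16\big)(H+\|P_re\|)+\sqrt2a.$$

This proves (3.4).

Put $X=\sqrt r\|Ke\|$. Integrating (2.5) along the segment from $x^\dagger$ to $x$ gives

$$r|\xi^T\Delta(x)|\le a|e|_r+\frac a{2R}|e|_r^2\le\frac{X^2}8+3a^2+2a\|e\|.$$

Since $\Phi=\frac12\|\Delta\|^2-\xi^T\Delta$, (3.5) follows from (2.3).

Finally, choose $j\le k$ with $\|g_j\|=\gamma_k$. By (3.4) and (3.5),

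$$r\Phi_k\le r\Phi_j\le3(|e_j|_r+a)^2\le75Z_k^2.$$

At $x=x_k$, insert $\|e_k\|\le\|P_re_k\|+X$ and $3aX\le X^2/8+18a^2$ in the left inequality of (3.5). This gives $X^2\le792Z_k^2$. Hence $|e_k|_r^2\le\|P_re_k\|^2+2X^2\le1600Z_k^2$. $\square$

We can now prove the main result.

**Theorem 3.5** *Let Assumption 2.1 hold. There are constants $c,C>0$, depending only on $\Lambda$ and $p$, with the following property. For every error vector $\xi$, every complete $\Lambda$-run and every $s>0$ with*

$$\|e_0\|+a(s)\le cR, \tag{3.8}$$

*we have*

$$|x(s)-x^\dagger|_s\le C\big(\omega(s)+a(s)\big). \tag{3.9}$$

*For linear models, (3.8) is no restriction.*

*Proof* Fix $s$, and put $a=a(s)$ and $W(u)=\omega(u)+a$ for $0\le u\le s$. If $W(0)=0$, then $x_0=x^\dagger$ and $g_0=0$, and there is nothing to prove. Otherwise $W$ is positive, continuous and nonincreasing, and $u^pW(u)$ is nondecreasing. Define

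$$M=(120\cdot2^p)^2,\qquad B_1=\exp(\Lambda M)\big((1+M)^p+6\big),\qquad B_2=60\Lambda M(B_1+1),$$

$$C=40\sqrt M(B_1+B_2+1),\qquad B_3=8B_2C^2,\qquad c=(4\pi\Lambda B_3\sqrt M)^{-1}.$$

Then $c\le1/12$, so Lemma 3.4 applies for all $r\le s$.

For the indices $k$ with $\tau_k\le s$, we prove by induction that

$$\|P_{u/M}e_j\|\le B_1W(u)\quad\text{whenever }j\le k,\ \tau_j\le u\le s,\ u>0. \tag{$H_k$}$$

Statement $(H_0)$ holds because $\|P_{u/M}e_0\|\le(1+M)^p\omega(u)$.

*Step 1. If $(H_k)$ holds, then for $0<u\le s$ with $j=k(u)\le k$,*

$$u\gamma_j\le B_2W(u),\qquad|e_j|_u\le CW(u). \tag{3.10}$$

Call $u$ *regular* if $u=\tau_j$, or $\gamma_j=0$, or $x_{j+1}$ exists. If $u$ is regular, so is $u/2$. Take a regular $u$, and put $r=u/M$ and $i=k(u/2)$.

Suppose first that $r\gamma_j>6\Lambda a$. We claim that

$$\tfrac12r\gamma_j^2(u-\tau_j)\le r\Phi_j+3a(a+\|e_j\|). \tag{3.11}$$

For $u=\tau_j$ this follows from (3.5). Otherwise $x_{j+1}$ exists and $u<\tau_{j+1}$. By (3.5) at $x_{j+1}$ and (2.4),

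$$r\gamma_j^2(\tau_{j+1}-\tau_j)=r\Phi_j-r\Phi_{j+1}\le r\Phi_j+3a\big(a+\|e_j\|+\Lambda\gamma_j(\tau_{j+1}-\tau_j)\big).$$

The term containing $\Lambda$ is at most half of the left side, which proves (3.11). Note that $\tau_{j+1}$ may be much larger than $s$ here.

By (2.1), $\Phi_i-\Phi_j\ge\gamma_j^2(\tau_j-\tau_i)$, and $\tau_i\le u/2$. Combining this with (3.11) and (3.6) gives

$$\tfrac14ru\gamma_j^2\le r\Phi_i+3a(a+\|e_j\|)\le198\big(\ell_j(r)+r\gamma_i+a\big)^2.$$

Consequently

$$u\gamma_j\le\frac{30}{\sqrt M}\,u\gamma_i+30\Lambda M\big(\ell_j(r)+a\big).$$

This inequality is also true when $r\gamma_j\le6\Lambda a$.

Let $G(u)=u\gamma_{k(u)}/W(u)$. From $(H_k)$ and $W(u/2)\le2^pW(u)$ we obtain

$$G(u)\le\tfrac12G(u/2)+\tfrac12B_2.$$

Since $G$ is bounded near zero, iteration gives $G(u)\le B_2$. Then (3.6) and $|e_j|_u\le\sqrt M|e_j|_r$ give the second bound in (3.10).

A time $u$ can fail to be regular only if the run ends at $x_j\in\partial\mathcal D$. But $\tau_j>0$ is regular, so $\|x_j-x_0\|\le(C+1)W(0)<R$. Thus every $u$ under consideration is regular, and Step 1 is complete.

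*Step 2. Let $R<\infty$, let $(H_k)$ hold, and let $\tau_{k+1}\le s$. Put $\psi_j=(\|e_j\|+a)\|Ke_j\|$. Then*

$$\frac{\gamma_i}{\|g_j\|}\psi_j\le B_3\frac{W(u)^2}{\sqrt u}\qquad\text{for }j\le i\le k,\quad\tau_i<u<\tau_{i+1}. \tag{3.12}$$

This estimate controls the nonlinear part of old gradients that are used again later. First, for every $0<\vartheta\le s$,

$$|e_j|_\vartheta\le C\big(W(\vartheta)+\vartheta\|g_j\|\big).$$

For $\vartheta\ge\tau_j$, this follows from $(H_k)$ and (3.4) with $r=\vartheta/M$. For $\vartheta<\tau_j$, it follows from (3.10) at time $\tau_j$ and monotonicity. Hence

$$\psi_j\le2C^2\big(W(\vartheta)+\vartheta\|g_j\|\big)^2/\sqrt\vartheta.$$

If $u\|g_j\|\le W(u)$, take $\vartheta=u$ and use $\gamma_i\le\|g_j\|$. Otherwise there is $\vartheta\in(0,u)$ with $\vartheta\|g_j\|=W(\vartheta)$. Since $p=1/2$,

$$\psi_j\le8C^2\sqrt\vartheta\,W(\vartheta)\|g_j\|\le8C^2\sqrt u\,W(u)\|g_j\|.$$

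Now $\gamma_i\le B_2W(u)/u$ gives (3.12).

We shall also need the integral of the right side. For $\lambda\ge0$, the inequality $\arctan t\le\frac\pi2t(1+t^2)^{-1/2}$ gives

$$\int_0^T\frac{du}{\sqrt u\,(1+u\lambda)}\le\pi\sqrt{\frac T{1+T\lambda}}.$$

By the spectral theorem and the Cauchy–Schwarz inequality, $\int_0^T\omega(u)^2u^{-1/2}du\le\pi\sqrt T\|e_0\|\omega(T)$. Therefore

$$\int_0^T\frac{W(u)^2}{\sqrt u}\,du\le2\pi\sqrt T\,W(0)W(T). \tag{3.13}$$

*Step 3. If $(H_k)$ holds and $\tau_{k+1}\le s$, then $(H_{k+1})$ holds.*

Let $\tau_{k+1}\le T\le s$ and $r=T/M$. For $i\le k$, (2.4), (3.3) and (3.12) give

$$\begin{aligned}\|P_r(e_{i+1}-e_i)\|&\le\Lambda(\tau_{i+1}-\tau_i)\max_{j\le i}\frac{\gamma_i\|P_rg_j\|}{\|g_j\|}\\&\le\frac{\Lambda(\tau_{i+1}-\tau_i)}r\big(\ell_i(r)+5a\big)+\frac{2\Lambda B_3}{R\sqrt r}\int_{\tau_i}^{\tau_{i+1}}\frac{W(u)^2}{\sqrt u}\,du.\end{aligned}$$

The last term is absent if $R=\infty$. Since $\tau_{k+1}/r\le M$, the discrete Gronwall inequality and (3.13) yield

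$$\ell_{k+1}(r)\le\exp(\Lambda M)\Big((1+M)^p+5+4\pi\Lambda B_3\sqrt M\,\frac{W(0)}R\Big)W(T)\le B_1W(T).$$

The last inequality uses (3.8). This completes the induction, and (3.10) at $u=s$ is (3.9). $\square$

## 4 Comparison with the TTRMIL method

TTRMIL satisfies $g_k^Td_k=-\|g_k\|^2$ at every step, which is stronger than Lemma 3.1. Nevertheless, Theorem 3.5 does not extend to it.

**Theorem 4.1** *Let $\delta=0.01$ and $\sigma=0.1$. Consider the linear model with*

$$K=\operatorname{diag}(1,\varepsilon),\qquad x^\dagger=0,\qquad\xi=(0,\varepsilon)^T,\qquad x_0=(1,0)^T.$$

*Every run of Algorithm 1 has an iterate with $\|e_k\|\le C'\varepsilon$, where $C'$ is an absolute constant. For all small $\varepsilon>0$, there is a run of TTRMIL with Wolfe steps that ends at the least squares solution and has $\|e_k\|\ge\varepsilon^{1/7}/11$ for every $k$.*

*Proof* For the first claim, apply Theorem 3.5 with $p=1$ and $s=1/\varepsilon$. Then $\omega(s)\le\varepsilon$ and $a(s)\le s\|K^T\xi\|=\varepsilon$.

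For the second, write $x_k=(X_k,Y_k)$, $\lambda=\varepsilon^2$ and $\eta_k=\lambda(1-Y_k)$. Then $g_k=(X_k,-\eta_k)$, and the TTRMIL direction is

$$d_k=(d_k',d_k'')=(-X_k+\kappa_k\eta_k,\ \eta_k+\kappa_kX_k),$$

$$\kappa_0=0,\qquad\kappa_{k+1}=t_k(1-\lambda)\frac{d_k'd_k''}{\|d_k\|^2}.$$

If $t_k\le2$, then $|\kappa_{k+1}|\le1$. The Wolfe conditions read

$$0.9\le t_k\,d_k^TAd_k/\|g_k\|^2\le1.98.$$

As long as $|X_k|\ge\varepsilon$, $0\le Y_k\le1$ and $|\kappa_k|\le1$, we have $d_k'=-X_k(1+O(\varepsilon))$ and $d_k^TAd_k/\|g_k\|^2=1+O(\varepsilon)$.

Put $T_k=d_k''/|d_k'|$, so that $T_0=\lambda$. While $T_k\le1/10$, take the Wolfe step $t_k=1.97$. We show by induction that each such step gives

$$|X_{k+1}|\ge\varepsilon^{1/7},\qquad0\le Y_{k+1}\le\tfrac12,\qquad1.9T_k\le T_{k+1}\le\tfrac15. \tag{4.1}$$

We have $X_{k+1}=-(0.97+O(\varepsilon))X_k$ and $1.9^k\lambda\le T_k\le1/10$. Since $0.96^{14}>1/1.9$, it follows that $|X_{k+1}|\ge0.96^{k+1}\ge\lambda^{1/14}$. Next, $0\le Y_{k+1}\le2\sum_{j\le k}T_j<1/2$. Finally, $\kappa_{k+1}$ and $X_{k+1}$ have the same sign, so

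$$T_{k+1}=(1+O(\varepsilon))\Big(\frac{1.97T_k}{1+T_k^2}+\frac{\eta_{k+1}}{|X_{k+1}|}\Big).$$

This proves (4.1).

Let $N$ be the first index with $T_N>1/10$. All steps $t_N$ for which $|X_{N+1}|\le2\lambda$ equal $1+O(\varepsilon)$. They are Wolfe steps, and they give

$$\varepsilon^{1/7}/11\le Y_{N+1}\le3/4.$$

The next search line contains the minimizer $(0,1)$ exactly when, at index $N+1$,

$$(-X+\kappa\eta)(1-Y)+X(\eta+\kappa X)=0.$$

The left side is continuous in $t_N$ and has opposite signs at $X=\pm2\lambda$. Choose $t_N$ at a zero. The exact step, which is a Wolfe step, then gives $x_{N+2}=(0,1)$. Every iterate has norm at least $\varepsilon^{1/7}/11$. $\square$

In the initial phase of this example, consecutive gradients have a negative inner product, and the old direction is amplified at each step. The safeguard (1.4) discards the old direction in this situation.

## 5 Application to regression with random errors

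Let $\xi\sim N(0,\varepsilon^2I_m)$. For $m$ observations of unit variance, scaled by $m^{-1/2}$, we have $\varepsilon=m^{-1/2}$ while $\|\xi\|\approx1$. The bound $a(s)\le\frac65\sqrt s\|\xi\|$ is then useless. It can be replaced by one involving the effective dimension

$$\mathcal N(s)=\operatorname{tr}\big(sA(I+sA)^{-1}\big).$$

We use two standard facts about continuous centered Gaussian processes on a compact set [18, Chap. 2].

- *Sudakov–Fernique inequality:* a process whose increments have larger variances has a larger expected supremum.
- *Borell–TIS inequality:* if all standard deviations are at most $v$, the supremum exceeds its mean by $zv$ with probability at most $e^{-z^2/2}$.

**Lemma 5.1** *Let Assumption 2.1 hold, $s>0$ and $z\ge1$. With probability at least $1-2e^{-z^2/2}$,*

$$a(s)\le4\varepsilon\sqrt s\big(\sqrt{\mathcal N(s)}+z\big).$$

*Proof* We first show that the two vectors in (2.2) can exchange roles:

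$$\|(J(x)-J(x'))v\|\le\frac{\|v\|}{8R}\|K(x-x')\|. \tag{5.1}$$

For interior points $x,x'$ and small $t>0$, put $x_\vartheta=x'+\vartheta(x-x')$. Then

$$\Gamma(x+tv)-\Gamma(x)-\Gamma(x'+tv)+\Gamma(x')=\int_0^1\big(J(x_\vartheta+tv)-J(x_\vartheta)\big)(x-x')\,d\vartheta.$$

Estimate the integrand by (2.2) and (2.3), divide by $t$ and let $t\to0$. This gives (5.1), which extends to $\mathcal D$ by continuity.

For $i\ge0$, let $X_i$ be the supremum of $\xi^TJ(x)v$ over $x\in\mathcal D$ with $|x-x^\dagger|_s\le2^iR$ and $|v|_s\le1$. If $R=\infty$, the variable $x$ plays no role and only $i=0$ is needed. By (5.1),

$$\|J(x)v-J(x')v'\|\le\tfrac65\|K(v-v')\|+\tfrac1{8R}\|K(x-x')\|.$$

We may therefore compare with the process $\sqrt2\big(\frac65\xi_1^TKv+\frac1{8R}\xi_2^TKe\big)$, where $\xi_1,\xi_2$ are independent copies of $\xi$. Since

$$\mathbb E\sup_{|v|_s\le1}\xi^TKv=\mathbb E\|(I+sA)^{-1/2}K^T\xi\|\le\varepsilon\sqrt{\mathcal N(s)/s},$$

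we get $\mathbb EX_i\le2^{i+1}\varepsilon\sqrt{\mathcal N(s)/s}$.

All standard deviations are at most $\frac65\varepsilon/\sqrt s$. Hence, outside an event of probability at most $\sum_ie^{-4^iz^2/2}\le2e^{-z^2/2}$,

$$X_i\le2^{i+1}\varepsilon\big(\sqrt{\mathcal N(s)}+z\big)/\sqrt s\qquad\text{for all }i.$$

For a given $x$, the least admissible $i$ satisfies $2^i\le2(1+|e|_s/R)$. The claim follows from (2.5). $\square$

This bound is uniform in $x$, so it does not matter how the steps and restarts depend on the errors.

To choose $s$ from the data, we use Lepskii's balancing principle in the form of [19]. Suppose that $\varepsilon$ is known and that the eigenvalues of the computable matrix $A_0=J(x_0)^TJ(x_0)$ satisfy

$$\lambda_j\le j^{-\alpha},\qquad\alpha>1. \tag{5.2}$$

A superscript $0$ will mean that $A$ is replaced by $A_0$. By (2.3), $\frac{16}{25}A\preceq A_0\preceq\frac{36}{25}A$. Since either $p=1/2$ or $A=A_0$, this implies

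$$|v|_s^0\le\tfrac65|v|_s,\qquad\omega(s)\le\tfrac65\omega^0(s),\qquad\mathcal N(s)\le\tfrac{25}{16}\mathcal N^0(s)\le\tfrac{25\alpha}{16(\alpha-1)}s^{1/\alpha}. \tag{5.3}$$

Fix $z\ge1$ and put $s_i=2^i$. By (5.3), there is a constant $\kappa_\alpha\ge1$, depending only on $\alpha$, such that

$$\rho_i:=\kappa_\alpha z\varepsilon s_i^{(\alpha+1)/(2\alpha)}\ge4\varepsilon\sqrt{s_i}\Big(\sqrt{\mathcal N(s_i)}+\sqrt{z^2+2i}\Big)\qquad(i\ge0).$$

Let $c,C$ be the constants of Theorem 3.5, and let $\bar\imath$ be the last index with $\rho_i\le\min\{1,cR/2\}$. The stopping rule is

$$\hat\imath=\min\big\{i\le\bar\imath:\ |x(s_i)-x(s_j)|^0_{s_j}\le8C\rho_j\text{ for }i\le j\le\bar\imath\big\},\qquad\hat x=x(s_{\hat\imath}). \tag{5.4}$$

It uses a single run.

**Theorem 5.2** *Let Assumption 2.1 and (5.2) hold. Suppose that*

$$x^\dagger-x_0=A_0^\nu w,\qquad\|w\|\le Q,\qquad0<Q\le cR/2,\qquad0<\nu\le p, \tag{5.5}$$

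*and put $\zeta=2\nu+1+1/\alpha$. Let $\varepsilon$ be sufficiently small, with a threshold independent of $m$ and $n$.*

*(a) Apply (5.4), which uses neither $\nu$ nor $Q$, to any complete $\Lambda$-run. With probability at least $1-4e^{-z^2/2}$,*

$$\|\hat x-x^\dagger\|\le C'zQ\Big(\frac\varepsilon Q\Big)^{2\nu/\zeta},\qquad\|\Gamma(\hat x)-\Gamma(x^\dagger)\|\le C'zQ\Big(\frac\varepsilon Q\Big)^{(2\nu+1)/\zeta}, \tag{5.6}$$

*where $C'$ depends only on $\Lambda$, $p$ and $\alpha$.*

*(b) Let $d=\lceil(Q/\varepsilon)^{2/(\alpha\zeta)}\rceil$. Suppose also that $n\ge2d$ and $\lambda_j\ge c_0j^{-\alpha}$ for $j\le2d$, with $c_0>0$. Then both rates are minimax. That is, for any estimator and either error in (5.6), there is an $x^\dagger$ satisfying (5.5) for which that error is at least a constant times the stated rate with probability at least $1/2$. This constant is positive and depends only on $\alpha$, $\nu$ and $c_0$.*

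*Proof* (a) By Lemma 5.1 and a union bound, $a(s_i)\le\rho_i$ for all $i$ with the stated probability. Since $\|e_0\|\le Q$, Theorem 3.5 and (5.3) then give

$$|x(s_j)-x^\dagger|^0_{s_j}\le2C\big(\omega^0(s_j)+\rho_j\big)\qquad(j\le\bar\imath).$$

By (5.5), $\omega^0(s)\le Qs^{-\nu}$. Put $s_*=(Q/\varepsilon)^{2/\zeta}$, and choose $i$ with $s_*\le s_i<2s_*$. Then $\omega^0(s_j)\le\rho_j$ for $j\ge i$, and $\rho_i\le2\kappa_\alpha zQs_*^{-\nu}$. In particular, $i\le\bar\imath$ for small $\varepsilon$.

For $i\le j\le\bar\imath$,

$$|x(s_j)-x^\dagger|^0_{s_j}\le4C\rho_j,\qquad|x(s_i)-x^\dagger|^0_{s_j}\le4C\rho_i\sqrt{s_j/s_i}\le4C\rho_j.$$

Hence $\hat\imath\le i$, and (5.4) gives $|\hat x-x^\dagger|^0_{s_i}\le12C\rho_i$. This implies both bounds in (5.6), because (2.2) gives

$$\|\Gamma(x)-\Gamma(x')-J(x_0)(x-x')\|\le\tfrac1{10}\|J(x_0)(x-x')\|\qquad(x,x'\in\mathcal D). \tag{5.7}$$

(b) We follow the standard argument in [20, Chap. 2], and may assume $d\ge32$. By the Varshamov–Gilbert lemma, there are at least $2^{d/8}$ vectors $\iota\in\{0,1\}^d$ with mutual Hamming distances at least $d/8$. Let $v_j$ be orthonormal eigenvectors of $A_0$, and put

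$$x_\iota=x_0+c_1\varepsilon\sum_{j=1}^d\iota_j\lambda_{d+j}^{-1/2}v_{d+j}.$$

Since $\varepsilon^2d^{\alpha\zeta}\le2^{\alpha\zeta}Q^2$, these points satisfy (5.5) for a small constant $c_1\le1/10$.

Their mutual distances are at least $c_1\varepsilon(d^{\alpha+1}/8)^{1/2}$. By (5.7), the mutual distances of their images under $\Gamma$ are at least $0.9c_1\varepsilon(d/8)^{1/2}$. These quantities have the two orders in (5.6).

Again by (5.7), the Kullback–Leibler divergences between the corresponding data distributions are at most $c_1^2d$. By Fano's inequality, any test between these points has maximal error probability at least

$$1-\frac{c_1^2d+\log2}{(d/8)\log2}\ge\frac12.$$

Apply this to the test that selects the point, or the image, nearest to the estimate. $\square$

In a linear model of rank $n$, the least squares fit has mean squared prediction error $n\varepsilon^2$, whereas the bounds (5.6) do not grow with $n$. In this sense a stopped TTRMIL+ fit can be better than least squares by an arbitrarily large factor. This does not assess the particular three-parameter forecast in [1].

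## 6 Conclusion

The iterates of a descent method with short memory obey the error bound of ridge regression, with the ridge parameter read from the clock (2.1). Under Gaussian errors this leads to adaptive minimax rates. TTRMIL+ has the required property for all Wolfe steps with $\sigma\le1/4$, while TTRMIL can violate the bound even in two variables. The safeguard that separates the two methods therefore has a statistical effect.

The results have three limitations. The nonlinear theory is local and requires (2.2). The constants obtained here are exponential in $\Lambda$, so (5.4) establishes adaptivity but is not a calibrated practical rule. Finally, we have not treated methods with long memory, such as the unrestarted Fletcher–Reeves and Polak–Ribière–Polyak methods.
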